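\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.1cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfO}{\mathsf{O}}
\newcommand{\sfK}{\mathsf{K}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfT}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Winf}{W_{2,\ell^\infty}}
\newcommand{\rd}{{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
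\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Delocalization of bias without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bias of unadjusted Hamiltonian Monte Carlo and underdamped Langevin is known to be nearly dimension-free in every coordinate when the target is well conditioned and its interactions are weak or sparse. An elastic solid is not well conditioned. Its long-wavelength modes make the condition number a power of the dimension $d$, and the known bounds become vacuous. We prove delocalization of bias with no dependence on the condition number. For even, uniformly convex pair potentials on any weighted graph of spectral dimension greater than two, with arbitrary bounded boundary data, the $\Winf$ bias at step size $h$ is $O(h^2)$ up to a power of $\log(d/h)$. The graph may be dense or long-range, and the anharmonicity need not be small. When the whole potential is even, all $K$-dimensional marginals are sampled with a number of gradient evaluations polynomial in $K$ and $\log d$, although the chain may need a power of $d$ steps to mix. Without evenness of the pair potentials, the bias can grow like $d^{1/3}$ on the cubic lattice. We also treat an arbitrary harmonic part, which may contain Coulomb forces, with symmetric and logarithmically small anharmonicity. The proofs replace contraction by a self-improving concentration estimate for the coupling error.
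\end{abstract}
\maketitle

\section{Introduction}

We study two unadjusted samplers for a distribution $\pi\propto\exp(-V)$ on $\bR^d$. Both act on a position $q$ and a momentum $p$ through the maps
\[
\sfA_t(q,p)=(q+tp,\,p),\quad \sfB_t(q,p)=(q,\,p-t\nabla V(q)),\quad \sfO(q,p)=(q,\,\eta p+\sqrt{1-\eta^2}\,\xi),
\]
where $\xi\sim\mathcal N(0,I)$ is drawn afresh each time. An iteration of Hamiltonian Monte Carlo (HMC) applies $\sfO$ with $\eta=0$ and then $m$ leap-frog steps $\sfB_{h/2}\sfA_h\sfB_{h/2}$. An iteration of underdamped Langevin (UL) with friction $\gamma$ is the BAOAB step $\sfB_{h/2}\sfA_{h/2}\sfO\sfA_{h/2}\sfB_{h/2}$ with $\eta=e^{-\gamma h}$ \cite{LM}. We write $\rho_k$ for the law of the position after $k$ iterations and $\pi_h$ for its limit.

Let $\tau=mh$ for HMC and $\tau=h$ for UL. Given an upper bound $\beta$ for $\nabla^2V$, we assume throughout that
\begin{equation}\label{eq-step}
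\tau\le\frac{1-\eta}{2\sqrt\beta},\qquad\text{and we set}\qquad b=\frac{2\tau}{1-\eta},\quad \delta=b\tau,\quad \zeta=\frac{h^2}{b}.
\end{equation}
This range contains the parameters used in \cite{CCNW26} for both algorithms. The number $\delta$ is the diffusive time covered by one iteration, and $\zeta$ will be the size of the bias. We have $\zeta=h/(2m)$ for HMC and $\zeta=h(1-\eta)/2$ for UL. Thus $\zeta=O(h^2)$ at fixed integration time or fixed friction, and $\zeta\le h/2$ always.

\subsection{Motivation}
Molecular simulations use the same step size for small and for very large systems. Chen, Cheng, Niles-Weed and Weare \cite{CCNW24,CCNW26} proposed an explanation based on the distance
\[
\Winf(\mu,\mu')=\inf_{X\sim\mu,\ Y\sim\mu'}\big(\bE|X-Y|_\infty^2\big)^{1/2}.
\]
Multiplied by $\sqrt K$, it bounds the $W_2$ distance between the marginals on any $K$ coordinates. They call the bias \emph{delocalized} if $\Winf(\pi_h,\pi)$ depends on $d$ only through logarithms. Suppose that $\alpha I\preceq\nabla^2V\preceq\beta I$ and that the interaction graph has polynomial growth of degree $D$. For HMC and UL, \cite{CCNW26} proves
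\begin{equation}\label{eq-old}
\Winf(\pi_h,\pi)\le h\sqrt{\log(2d)}\,\Big(C\frac\beta\alpha\log(2d)\Big)^{D/2+1}.
\end{equation}

The factor $\beta/\alpha$ separates this result from the systems that motivate it. Interatomic forces depend on relative positions, so a slowly varying displacement costs almost no energy. The simplest model of a solid has $d$ sites in a cube of $\bZ^3$, joined by convex springs and held at the boundary. It has $\beta/\alpha\asymp d^{2/3}$, and the right side of \eqref{eq-old} exceeds $hd^{5/3}$.

For Gaussian targets, an explicit formula shows that the bias does not depend on $\alpha$ \cite{CCNW26}. This could be an accident of linearity, since an anharmonic force lets errors in the fast modes drive the slow ones. We ask whether the bias of an anharmonic system stays delocalized when the spectral gap closes.

\subsection{Literature review}
Delocalization was introduced in \cite{CCNW24} for the overdamped Langevin algorithm. That paper proves it for product, Gaussian and sparse targets, and shows that it fails for a rotated product measure. Lacker and Zhou \cite{LZ} removed the logarithms, worked in relative entropy under a log-Sobolev inequality, and added a class of weak interactions. Their main examples of weak interactions are even pair potentials dominated by on-site confinement. The extension to HMC and UL is \cite{CCNW26}, which lists physically realistic potentials, long-range ones in particular, as an open direction. Dimension-free bounds for averaged observables appear in \cite{BS,DE}. Apart from the Gaussian examples, all these bounds deteriorate polynomially as a convexity, log-Sobolev or contraction constant tends to zero.

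The targets below are the anharmonic crystals of \cite{BLL}, also called gradient interface models. It is classical that their linearized overdamped dynamics is a random walk among time-dependent conductances \cite{NS,GOS}. Armstrong and Dario \cite{AD} combine this fact with concentration inequalities and lattice heat kernel bounds to obtain quantitative hydrodynamic limits. We use the same combination, for the difference of two discrete-time chains and on a general graph.

We borrow several other ideas. A common treatment of HMC and UL is in \cite{GLMM}. The comparison of BAOAB with a chain whose Hamiltonian part is exact comes from \cite{LPW}, and the expansion of propagators in products of Hessians from \cite{CCNW26}. Baesens and MacKay \cite{BM} observed that strongly damped second-order networks preserve a partial order. Our heat kernel decay is Nash's argument \cite{Nash}. The use of entropy growth to show that a heat kernel varies slowly goes back to the same paper and is developed for graphs in \cite{BDKY}. Proposition~\ref{prop-stab} was suggested by the localization of electrical flows on arbitrary graphs \cite{SRS} and its proof by heat kernel entropy \cite{GNS}.

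\subsection{Main results}
Consider sites $1,\dots,d$ and a ground vertex $0$, with symmetric weights $c_{ij}\ge0$ for $i\ne j$. We fix the unit of time by requiring $\sum_{j=0}^dc_{ij}\le1$ for every $i\ge1$. Vectors $f\in\bR^d$ are extended by $f_0=0$. The Dirichlet form and the Laplacian are defined by
\[
\cE(f)=\langle f,\cL f\rangle=\sum_{0\le i<j\le d}c_{ij}(f_i-f_j)^2 .
\]

\begin{assumption}[pair potentials]\label{ass-pair}
The potential is
\[
V(q)=\sum_{1\le i<j\le d}c_{ij}U_{ij}(q_i-q_j)+\sum_{i=1}^dc_{i0}U_i(q_i).
\]
Each function $U=U_{ij}$ or $U_i$ is $C^4$, with $1\le U''\le\Lambda$ and $|U'''|,|U''''|\le\Lambda$. The $U_{ij}$ are even, and $|U_i'(0)|\le R$. For some $\nu>2$ and $C_N<\infty$, the weights satisfy the Nash inequality
\begin{equation}\label{eq-nash}
|f|_2^{2+4/\nu}\le C_N\,\cE(f)\,|f|_1^{4/\nu},\qquad f\in\bR^d .
\end{equation}
\end{assumption}

Here we take $\beta=2\Lambda$. The terms $U_i$ represent boundary values or data. They need not be even, and $c_{i0}$ may vanish at most sites. Inequality \eqref{eq-nash} says that the graph has spectral dimension at least $\nu$. It holds with a constant independent of $d$ in the following cases.
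\begin{enumerate}
\item Any finite subset of $\bZ^D$, $D\ge3$, with nearest-neighbor weights and with the exterior collapsed to the ground. Here $\nu=D$.
\item The same in any dimension $D\geq1$, with $c_{ij}\asymp|i-j|^{-D-s}$ and $0<s<\min(2,D)$. Here $\nu=2D/s$.
\item Any graph with $\cL\succeq C_N^{-1}I$, however dense. Here $\nu$ is arbitrary.
\end{enumerate}
The third case follows from $|f|_2\le|f|_1$. In the first two, splitting the Fourier transform at radius $t$ gives $|f|_2^2\le Ct^D|f|_1^2+Ct^{-s}\cE(f)$, with $s=2$ in the first case, and one optimizes over $t$. Put
\[
a=\frac{\nu-2}{4},\qquad e_\nu=\frac72+\frac{6}{\nu-2}.
\]

\begin{theorem}[pair potentials]\label{thm-main}
Let Assumption~\ref{ass-pair} and \eqref{eq-step} hold. Both HMC and UL have a unique invariant distribution, and
\[
\Winf(\pi_h,\pi)\le C\,\zeta\,\log^{e_\nu}(2d/h),
\]
where $C$ depends only on $\Lambda$, $R$, $\nu$ and $C_N$.
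\end{theorem}

The condition number does not appear. There is no assumption on the number of neighbors or on volume growth, the interactions need not be dominated by confinement, and $\Lambda$ is arbitrary. For the solid described above, the bound improves from $hd^{5/3}$ to $h^2$, up to logarithms.

A small bias would be of limited use if one had to wait for the slowest mode to relax. For even potentials this is unnecessary, and the slow modes are themselves accurate at stationarity. Let $N(\theta)=|\theta|_1^{2/\nu}|\theta|_2^{1-2/\nu}$, and let $\theta_\#\mu$ be the law of $\langle\theta,q\rangle$ under $\mu$.

\begin{theorem}[finite time and large scales]\label{thm-even}
In the setting of Theorem~\ref{thm-main}, suppose that the $U_i$ are also even.
\begin{enumerate}
\item[(a)] If the algorithm starts from the origin, then for all $k\ge1$,
\[
\Winf(\rho_k,\pi)\le C\,\zeta\log^{e_\nu}(2d/h)+C\,(k\delta)^{-a}\log^{2+a}(2d/h).
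\]
\item[(b)] For every $\theta\in\bR^d$, we have $W_2(\theta_\#\pi_h,\theta_\#\pi)\le C\,\zeta\log^{e_\nu}(2d/h)\,N(\theta)$.
\end{enumerate}
\end{theorem}

When $b\asymp1$, $k$ iterations cost $O(k\delta/h)$ gradient evaluations. By (a), all $K$-marginals then reach $W_2$ error $\epsilon$ after
\[
(K/\epsilon^2)^{\frac14+\frac2{\nu-2}}\ \mathrm{polylog}(d/\epsilon)
\]
evaluations. On the cube, the relaxation time of the chain is of order $d^{2/3}$ even for quadratic $V$. In (b), let $\theta$ be the average over a block of side $l$ in the bulk of a cube of $\bZ^D$. Then $N(\theta)=l^{1-D/2}$, which is the order of the standard deviation of that average. So the \emph{relative} bias is $h^2$, up to logarithms, at every length scale.

The evenness of the pair potentials cannot be removed.

\begin{proposition}[asymmetric springs]\label{prop-counter}
Let $h\le1/5$, and consider a cube of $\bZ^3$ with $d$ sites and nearest-neighbor weights $1/6$. There is a potential satisfying Assumption~\ref{ass-pair} with $\Lambda=3$, $R=1$ and $\nu=3$, except that the $U_{ij}$ are not even, for which HMC with $m=1$ has $\Winf(\pi_h,\pi)\ge c\,h^4d^{1/3}$.
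\end{proposition}

The mechanism is thermal expansion. Discretization changes the variance of every bond. An asymmetric spring converts this into a change of mean length, and these changes add up across the sample. In particular, a power of $\beta/\alpha$ is unavoidable in bounds like \eqref{eq-old} for general sparse targets.

Our last result allows vector displacements and couplings of either sign, at the price of a smallness condition.

\begin{assumption}[weak anharmonicity]\label{ass-weak}
The potential is $V(q)=\frac12\langle q,Aq\rangle+F(Bq)$, where $\alpha I\preceq A\preceq I$, $B\in\bR^{d'\times d}$ and $B^\top B\preceq A$. The function $F$ is $C^4$, and at every point and for all $y\in\bR^{d'}$,
\[
|\nabla^2F|_2\le\varepsilon,\qquad|\nabla^3F[y]|_2\le\varepsilon|y|_\infty,\qquad|\nabla^4F[y,y]|_2\le\varepsilon|y|_\infty^2 .
\]
Moreover, $V$ is invariant under a group of orthogonal maps with no common nonzero fixed vector.
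\end{assumption}

\begin{theorem}[weak anharmonicity]\label{thm-weak}
Let Assumption~\ref{ass-weak} and \eqref{eq-step} hold with $\beta=2$, and let $L_0=\log(2(d+d')/\alpha)$. There are universal constants $c,C>0$ with the following property. If $\varepsilon\le cL_0^{-3/2}$, then for both algorithms there is a coupling of $q\sim\pi_h$ and $\tilde q\sim\pi$ such that
\[
\bE\,(q-\tilde q)(q-\tilde q)^\top\preceq C\zeta^2L_0^4\,A^{-1},\qquad \bE|q-\tilde q|_\infty^2\le C\zeta^2L_0^5\,\max_i(A^{-1})_{ii}.
\]
\end{theorem}

Since $A^{-1}$ is comparable to the covariance of $\pi$, this bounds the relative bias in every direction. No decay is required of $A$. It may be the dynamical matrix of an ionic crystal with fixed center of mass, including its Coulomb part. In that example $Bq$ lists the relative displacements along bonds, and $F$ is a sum of anharmonic bond energies. The symmetry condition holds if $V$ is even, or if every atom of a periodic crystal sits at a center of inversion.

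\subsection{Organization of this paper}
Section~\ref{sec-sketch} sets up the coupling and outlines the argument. Section~\ref{sec-walk} identifies the propagators with random walks, and Section~\ref{sec-bounds} bounds their products. Section~\ref{sec-error} states the discretization and concentration estimates. Section~\ref{sec-concl} discusses what remains open. The proofs are in the appendices.

\subsection{Notation}
We write $|\cdot|_s$ for the $\ell^s$ norm and the induced matrix norm, and $\|G\|_s=(\bE|G|^s)^{1/s}$ for a random variable $G$. Products, powers and absolute values of vectors are taken entrywise, as are inequalities $\le$ between vectors or matrices. The Loewner order is $\preceq$, and $\one$ is the all-ones vector. Constants $c,C>0$ depend only on $\Lambda,R,\nu,C_N$. They are universal in Proposition~\ref{prop-counter}, Theorem~\ref{thm-weak} and their proofs. Outside those proofs, Assumption~\ref{ass-pair} is in force. From \eqref{eq-step} we have
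\begin{equation}\label{eq-params}
2\tau\le b\le1,\qquad \Lambda\tau^2\le\tfrac18,\qquad h^2\le\delta\le\Lambda\delta\le\frac{\tau}{2b}\le\tfrac14,\qquad h^2\le\zeta .
\end{equation}

\section{Sketch of Techniques}\label{sec-sketch}

\subsection{One recursion for HMC and UL}
Let $\omega_0$ be Lebesgue measure on $[0,\tau]$. For HMC, let $\omega_h$ be the trapezoidal rule on $[0,\tau]$ with mesh $h$. For UL, let $\omega_h$ be the point mass $h$ at $h/2$. Each of these measures has mass $\tau$ and first moment $\tau^2/2$. For one of them, $\omega$, put
\[
(\sfT y)_t=\int(t-s)_+\,y_s\,\omega(\rd s),\qquad 0\le t\le b-\tau .
\]
We record a state as $x=(q,z)\in\bR^{2d}$, where $z=q+bp$. With $\chi_1(t)=1-t/b$ and $\chi_2(t)=t/b$, consider the equation
\begin{equation}\label{eq-path}
q_t=\chi_1(t)\,q+\chi_2(t)\,z-\big(\sfT\,\nabla V(q_\cdot)\big)_t .
\end{equation}
We call its solution $\tilde q_t(x)$ if $\omega=\omega_0$ and $q_t(x)$ if $\omega=\omega_h$. On $[0,\tau]$, the first is the Hamiltonian trajectory. The second is the trajectory of $m$ leap-frog steps for HMC, and of $\sfA_{h/2}\sfB_h\sfA_{h/2}$ for UL. After time $\tau$ both move freely with the final momentum $p'$. Since $b\eta=b-2\tau$, we have $q_\tau+b\eta p'=q_{b-\tau}$. Following the motion by an $\sfO$ step therefore gives the chains
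\begin{equation}\label{eq-chains}
X_{k+1}=\Psi(X_k)+(0,\sigma\xi_k),\qquad Y_{k+1}=\Phi(Y_k)+(0,\sigma\xi_k),
\end{equation}
where $\Psi=(q_\tau,q_{b-\tau})$, $\Phi=(\tilde q_\tau,\tilde q_{b-\tau})$ and $\sigma^2=b^2(1-\eta^2)\le4\delta$. All chains in this paper share the noise $(\xi_k)_{k\in\bZ}$.

The chain $X$ is the algorithm observed just after each $\sfO$ step. The position that the algorithm reports is $q_{s_0}(X_k)$, where $s_0$ is the first atom of $\omega_h$. So $s_0=0$ for HMC and $s_0=h/2$ for UL. The chain $Y$ preserves the law $\pi\otimes\mathcal N(0,I)$ of $(q,p)$, so that $\tilde q_{s_0}(Y_k)\sim\pi$ at stationarity.

\subsection{A self-improving bound}
The error $u_k=X_k-Y_k$ solves a linear recursion, forced by the local discretization error. The usual approach sums the local errors over one relaxation time, which here is a power of $d$. We sum them only over a polylogarithmic time, and use two estimates to control what came before.

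The first estimate is deterministic. Over such a time the propagators damp the rough part of $u$. So $|u|_\infty$ is bounded by recent local errors and by \emph{local averages} $\langle\theta,u\rangle$, where $\theta$ is a heat kernel at time $r$.

The second estimate is probabilistic. If $V$ is even, then $\langle\theta,u\rangle$ is a centered function of the Gaussian noise. Its gradient is the difference of the heat kernels of two random walks, one attached to each chain. Their jump rates differ by a relative amount of order $|u|_\infty+\zeta$. Up to logarithms, Gaussian concentration then bounds $\langle\theta,u\rangle$ by $r^{-a}(|u|_\infty+\zeta)$.

Together these give an inequality with $|u|_\infty$ on both sides. It closes when $r$ is a large enough power of $\log(d/h)$.

\subsection{Boundary data}
If the $U_i$ are not even, the error is not centered. Let $V^\lambda$, $0\le\lambda\le1$, be the potential in which $U_i(t)$ is replaced by $(1-\lambda)t^2/2+\lambda U_i(t)$. Each $V^\lambda$ satisfies Assumption~\ref{ass-pair}, $V^1=V$, and $V^0$ is even. We mark the maps and chains for $V^\lambda$ with a superscript $\lambda$. We show that the error for $V^1$ exceeds the bound for $V^0$ by at most a polylogarithmic factor. The comparison runs over the full relaxation time. This is possible because Proposition~\ref{prop-stab} loses only the logarithm of the number of steps.

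\section{A Random Walk Framework for Propagator Analysis}\label{sec-walk}

The propagators are the Jacobians $D\Psi$ and $D\Phi$. They act on vectors $f=(f^{(1)},f^{(2)})\in\bR^{2d}$, which we view as functions on two copies of the graph. The Dirichlet form of the doubled graph is
\[
\hE(f)=\langle f,\widehat\cL f\rangle=\cE(f^{(1)})+\cE(f^{(2)})+|f^{(1)}-f^{(2)}|_2^2 .
\]
It satisfies \eqref{eq-nash} with a larger constant, as one sees by keeping the copy with the larger $\ell^2$ norm.

\subsection{A norm for matrix polynomials}
Let $\cH$ be the set of symmetric $d\times d$ matrices $H$ with $\langle f,Hf\rangle=\sum_{0\le i<j\le d}c_{ij}a_{ij}(f_i-f_j)^2$ for some $|a_{ij}|\le1$. Then $\nabla^2V(q)\in\Lambda\cH$ for all $q$. Define
\[
\|E\|_*=\inf\Big\{\sum_l|t_l|\,6^{k_l}\ :\ E=\sum_lt_lM_l,\ M_l\text{ a product of }k_l\ge1\text{ elements of }\cH\Big\}.
\]
This dominates $|E|_\infty$ and is a submultiplicative norm on the algebra generated by $\cH$. For a $2d\times2d$ matrix we take the maximum over its four blocks.

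\begin{lemma}\label{lem-form}
Let $E$ be a $2d\times2d$ matrix with $\|E\|_*<\infty$, and let $f,g,\psi\in\bR^{2d}$. Then
\begin{equation}\label{eq-form1}
|\langle g,Ef\rangle|\le C\|E\|_*\,\hE(g)^{1/2}\,\hE(f)^{1/2}.
\end{equation}
If $\psi\ge0$ and $|f|_\infty\le1$, then
\begin{equation}\label{eq-form2}
|\langle\psi^2,Ef\rangle|+|\langle\psi^2,E(f^2)\rangle|\le C\|E\|_*\,\hE(\psi)^{1/2}\big(\hE(\psi)+\hE(\psi f)\big)^{1/2}.
\end{equation}
\end{lemma}

\subsection{Propagators as transition matrices}
Let $S$ be the propagator for $V=0$. Its diagonal blocks are $(1-\tau/b)I$ and its off-diagonal blocks are $(\tau/b)I$. The \emph{deficit} of a row or column of a matrix is one minus its sum.

\begin{definition}\label{def-P}
The class $\cP$ consists of the matrices $P=(P^{ll'})_{l,l'\in\{1,2\}}$, with $d\times d$ blocks, whose entries and deficits are all nonnegative and which satisfy the following for all $i\ne j$ in $\{1,\dots,d\}$.
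\begin{enumerate}
\item $P^{11}_{ii},P^{22}_{ii}\ge\frac14$, \ $P^{12}_{ii},P^{21}_{ii}\ge\delta$, and $P^{21}_{ij}\ge\delta c_{ij}/16$.
\item Row $i$ of the second copy and column $i$ of the first copy have deficits at least $\delta c_{i0}/16$.
\item $\|P-S\|_*\le C_0\delta$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop-walk}
For a suitable $C_0=C_0(\Lambda)$, the matrices $D\Psi(x)$ and $D\Phi(x)$ belong to $\cP$ for every $x$.
\end{proposition}

The class $\cP$ is convex. Hence $\Psi(x)-\Psi(y)=P(x-y)$ for some $P\in\cP$, and the same holds for $\Phi$. Every $P\in\cP$ has norm at most one on $\ell^1$, $\ell^2$ and $\ell^\infty$. Lemma~\ref{lem-form} and Proposition~\ref{prop-walk} are proved in Appendix~\ref{app-walk}.

\section{Bounds for Propagators}\label{sec-bounds}

The bounds in this section are deterministic and hold for arbitrary sequences in $\cP$. They are proved in Appendix~\ref{app-bounds}.

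\subsection{$\ell^2$ bounds}
Write $\cD_P(f)=\langle f,(I-P)f\rangle$.

\begin{proposition}\label{prop-l2}
For $P,\tilde P\in\cP$ and $f\in\bR^{2d}$,
\begin{equation}\label{eq-energy}
c\,\delta\,\hE(f)\le\cD_P(f)\le C\,\cD_{\tilde P}(f),\qquad \max\big(|Pf|_2^2,\,|P^\top f|_2^2\big)\le|f|_2^2-\tfrac12\cD_P(f),
\end{equation}
where $c$ is universal. If $P_1,\dots,P_k\in\cP$, $|\theta|_1=1$ and $r=|\theta|_2^{-4/\nu}$, then
\begin{equation}\label{eq-decay}
|(P_1\cdots P_k)^\top\theta|_2\le C\,(r+k\delta)^{-\nu/4}.
\end{equation}
\end{proposition}

By \eqref{eq-nash} and \eqref{eq-energy}, $|P|_2\le1-c\delta d^{-2/\nu}$ for $P\in\cP$. So $\Psi$ and $\Phi$ are strict contractions. Each recursion in \eqref{eq-chains} therefore has a unique stationary solution, which is a Lipschitz function of the past noise and attracts all other solutions. We use this contraction only qualitatively. From now on $X$ and $Y$ denote the stationary solutions.

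\subsection{$\ell^\infty$ bounds}
Let $\sfK_r=\exp(-r\widehat\cL)$. The first bound reduces the sup norm to local averages.

\begin{proposition}[smoothing]\label{prop-smooth}
Let $u_{k+1}=P_ku_k+e_k$ with $P_k\in\cP$ for $0\le k<T$. For every $r\geq1$,
\[
|u_T|_\infty\le\max_{k\le T}|\sfK_ru_k|_\infty+C\Big(\frac{r\log(2dT)}{T\delta}\Big)^{1/2}\max_{k\le T}|u_k|_\infty+\sum_{k<T}|e_k|_\infty .
\]
\end{proposition}

The second bound is the main estimate on propagators. In its setting the triangle inequality would give $n\delta$ in place of the logarithm.

\begin{proposition}[stability]\label{prop-stab}
For $0\le k<n$, let $P_k,\tilde P_k\in\cP$ and $\|E_k\|_*\le\delta$. Let $f_0,\dots,f_n$ satisfy
\begin{equation}\label{eq-caloric}
|f_k|_\infty\le1,\qquad |f_{k+1}-\tilde P_kf_k|\le\one-\tilde P_k\one .
\end{equation}
If $w_0=0$ and $w_{k+1}=P_kw_k+E_kf_k$, then $|w_n|_\infty\le C\log(2dn)$.
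\end{proposition}

Condition \eqref{eq-caloric} says that $f$ solves a heat equation with boundary values in $[-1,1]$. The constant sequence $f_k=\one$ satisfies it.

\begin{corollary}\label{cor-stab}
Let $P_j,\tilde P_j\in\cP$ and $\|P_j-\tilde P_j\|_*\le\delta\mu$ for $1\le j\le k$. With $\theta$ and $r$ as in \eqref{eq-decay},
\[
|(P_1\cdots P_k-\tilde P_1\cdots\tilde P_k)^\top\theta|_2\le C\mu\log(2dk)\,(r+k\delta)^{-\nu/4}.
\]
\end{corollary}

\section{Discretization Error and Sampling Bias}\label{sec-error}

\subsection{Discretization error}
We need the local error of the scheme and also that of its derivatives. For a state $y$ with position $q$ and momentum $p$, let $Z(y)=1+|q|_\infty^2+|p|_\infty^2$. This is a convex function of $y$.

\begin{proposition}\label{prop-local}
Let $x,y$ be states, and put $\mu=|x-y|_\infty+\zeta Z(y)$.
\begin{enumerate}
\item[(a)] $|\Psi(y)-\Phi(y)|_\infty\le C\delta\zeta Z(y)$, and $|q_s(x)-\tilde q_s(y)|_\infty\le C\mu$ at every atom $s$ of $\omega_h$.
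\item[(b)] $\|D\Psi(x)-D\Phi(y)\|_*\le C\delta\mu$.
\item[(c)] $\partial_\lambda\Psi^\lambda(x)-\partial_\lambda\Phi^\lambda(y)=E\one$ for a matrix $E$ with $\|E\|_*\le C\delta\mu\sqrt{Z(y)}$.
\item[(d)] $|\partial_\lambda\Phi^\lambda(y)|\le C\sqrt{Z(y)}\,\big(\one-D\Phi^\lambda(y)\one\big)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app-local}.

\subsection{Concentration of the coupling error}
We use the Maurey--Pisier inequality \cite{Pisier}. If $G$ is a Lipschitz $C^1$ function of independent standard Gaussian variables, then
\begin{equation}\label{eq-pisier}
\|G-\bE G\|_s\le C\sqrt s\,\big\||\nabla G|_2\big\|_s,\qquad s\ge2,
\end{equation}
with $C$ universal. The case of countably many variables follows by conditioning on finitely many.

Let $L\ge\max(4,\log(2d/h))$ be a parameter, and let $n=\lfloor e^L\rfloor$. Let $X'$ solve the first recursion in \eqref{eq-chains} with $X_0'=0$.

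\begin{proposition}\label{prop-conc}
Suppose $V$ is even. Put $u_k=X_k'-Y_k$ and $M(t)=\sup_{k\ge t}\||u_k|_\infty\|_L$. Then $M(0)\le C\sqrt L$ and $\|Z(Y_k)\|_L\le CL$. For $\theta\in\bR^{2d}$ and $1\le j\le\min(k,n)$,
\begin{equation}\label{eq-conc}
\|\langle\theta,u_k\rangle\|_L\le CL^{3/2}N(\theta)\big(M(k-j)+\zeta L\big)+C\sqrt L\,|\theta|_1\,(j\delta)^{-a}.
\end{equation}
The constants do not depend on $L$.
\end{proposition}

\subsection{Assembling the bias bounds}
We apply \eqref{eq-conc} to the rows of $\sfK_r$ and insert the result in Proposition~\ref{prop-smooth}. This gives a recursion for $M$, from which Theorem~\ref{thm-even} follows. Proposition~\ref{prop-stab} and parts (b)--(d) of Proposition~\ref{prop-local} then give Theorem~\ref{thm-main}. Appendix~\ref{app-bias} carries out these steps and proves Proposition~\ref{prop-conc}. Proposition~\ref{prop-counter} is proved in Appendix~\ref{app-counter}. For Theorem~\ref{thm-weak}, the small factor that closes the inequality is $\varepsilon$, and no smoothing is needed; see Appendix~\ref{app-weak}.

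\section{Conclusions and Discussions}\label{sec-concl}

Fast mixing is not needed for delocalization of bias. For even convex pair potentials above two dimensions, a step size that depends only logarithmically on the system size gives accurate marginals, however long the relaxation time is. The fluctuating part of the error averages out in space. What can accumulate is its mean, and Proposition~\ref{prop-counter} shows that it sometimes does.

The results have limits. They use four derivatives of $V$ where \cite{CCNW26} uses two, and they do not cover every sparse potential treated there. Theorem~\ref{thm-main} concerns scalar variables, and it needs convexity and the friction condition in \eqref{eq-step} to make the propagators nonnegative. For vector displacements and Coulomb forces we need anharmonicity below an inverse power of the logarithm. We do not know whether this restriction can be removed for three-dimensional crystals, or what happens for $\nu\le2$. The powers of the logarithm are unlikely to be optimal.

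\appendix

\section{Derivation of the Random Walk Representation}\label{app-walk}

\begin{proof}[Proof of Lemma~\ref{lem-form}]
It suffices to treat a single block equal to $H_1\cdots H_k$, with $H_l\in\cH$, and to obtain a constant $C6^k$. We first work in $\bR^d$. Put $\Gamma_i(f)=\sum_{j=0}^dc_{ij}(f_i-f_j)^2$. For $H\in\cH$, Cauchy--Schwarz gives
\[
(Hf)_i^2\le\Gamma_i(f)\le4|f|_\infty^2,\qquad|\langle g,Hf\rangle|\le\cE(g)^{1/2}\cE(f)^{1/2}.
\]
Since $\cL\preceq2I$, we also get $\cE(Hf)\le2|Hf|_2^2\le4\cE(f)$. This proves \eqref{eq-form1}.

For $\psi\ge0$ in $\bR^d$, put $[f]_\psi^2=\sum_i\psi_i^2\Gamma_i(f)+|f|_\infty^2\cE(\psi)$. Factoring $\psi_i^2-\psi_j^2$ and applying Cauchy--Schwarz,
\[
|\langle\psi^2,Hf\rangle|\le\sqrt2\,\cE(\psi)^{1/2}[f]_\psi .
\]
Let $w=(Hf)^2$. From $\psi_i^2\le2\psi_j^2+2(\psi_i-\psi_j)^2$ we obtain
\[
\sum_i\psi_i^2\Gamma_i(Hf)\le2\sum_i\psi_i^2w_i+2\sum_{i,j\ge1}c_{ij}\psi_i^2w_j\le6\sum_i\psi_i^2w_i+8|w|_\infty\cE(\psi).
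\]
Hence $[Hf]_\psi\le6[f]_\psi$, and so $|\langle\psi^2,H_1\cdots H_kf\rangle|\le6^k\cE(\psi)^{1/2}[f]_\psi$. If $|f|_\infty\le1$, we also have $[f^2]_\psi\le2[f]_\psi$.

Return to $\bR^{2d}$. It remains to bound $[f^{(l')}]^2_{\psi^{(l)}}$ by $C(\hE(\psi)+\hE(\psi f))$. Because $\Gamma_i\le4$, we may replace the weight $\psi^{(l)}$ in the sum by $\psi^{(l')}$, at the cost of a factor $2$ and a term $8|\psi^{(1)}-\psi^{(2)}|_2^2$. Within one copy, the bound follows from
\begin{equation}\label{eq-leibniz}
\psi_if_i-\psi_jf_j=\psi_i(f_i-f_j)+f_j(\psi_i-\psi_j).
\end{equation}
This proves \eqref{eq-form2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-walk}]
The argument is the same for $\omega_0$ and $\omega_h$. Let $H_s$ be the Hessian of $V$ along the path \eqref{eq-path}. Let $Q^1_t$ and $Q_t^2$ be the derivatives of the path with respect to $q$ and $z$. Then
\begin{equation}\label{eq-Q}
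Q^l=\chi_lI-\sfT(HQ^l),
\end{equation}
and the propagator has blocks $P^{1l}=Q^l_\tau$ and $P^{2l}=Q^l_{b-\tau}$. Since $\|H_s\|_*\le6\Lambda$, Gr\"onwall's inequality bounds $\|Q_s^l-\chi_l(s)I\|_*$ by $C$ on $[0,\tau]$. The kernel of $\sfT$ has total mass at most $b\tau=\delta$, so \eqref{eq-Q} gives property (3).

\smallskip\noindent\textbf{Positivity.}
Write $H_s=\Lambda I-G_s$. The entries of $G_s$ are nonnegative, its row sums are at most $\Lambda$, and $(G_s)_{ij}\ge c_{ij}$ for $i\neq j$. Also $(H_s\one)_i\ge c_{i0}$. We have
\[
\int(t-s')_+(s'-s)_+\,\omega(\rd s')\le\tau^2(t-s)_+ ,
\]
so $0\le\Lambda\sfT^2\le\frac18\sfT$ as kernels. The alternating series for $\sfR=(I+\Lambda\sfT)^{-1}\sfT$ therefore gives $\frac78\sfT\le\sfR\le\sfT$. The solution of $y=\chi+\sfT(v-Hy)$ is
\begin{equation}\label{eq-positive}
y=\sum_{j\ge0}(\sfR G)^j\big(\chi-\Lambda\sfR\chi+\sfR v\big),
\end{equation}
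and the series converges because $\Lambda\delta\le\frac14$. The scalar functions $y_l=\chi_l-\Lambda\sfR\chi_l$ satisfy
\[
y_1(t)\ge1-t/b-\Lambda\tau t,\qquad y_2(t)\ge\tfrac78\,t/b .
\]
By \eqref{eq-params}, both are nonnegative on $[0,b-\tau]$, and
\[
y_1\ge\tfrac38\ \text{ on }[0,\tau],\qquad y_1(b-\tau)\ge\delta,\qquad y_2(\tau)\ge\delta,\qquad y_2(b-\tau)\ge\tfrac7{16}.
\]
By \eqref{eq-positive}, $Q^l\ge y_lI+\sfR(Gy_l)\ge0$. Since $\int(b-\tau-s)\,\omega(\rd s)=\tau(b-\frac32\tau)\ge\delta/4$, we get $P^{21}_{ij}\ge\frac78\cdot\frac38\cdot\frac14\,\delta c_{ij}$. This proves property (1).

\smallskip\noindent\textbf{Deficits.}
The vector $y=\one-(Q^1+Q^2)\one$ solves $y=\sfT(H\one-Hy)$. By \eqref{eq-positive}, $y\ge\sfR(H\one)\ge0$. So the rows of $[Q^1_t\ Q^2_t]$ have nonnegative deficits for every $t$. At $t=b-\tau$, the deficit of row $i$ is at least $\frac78\cdot\frac14\,\delta c_{i0}$. By \eqref{eq-Q}, the deficits of the columns of copy $l$ form the row vector
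\[
\int(b-2s)\,\one^\top H_sQ^l_s\,\omega(\rd s)\ge0 .
\]
For $l=1$, its entry $i$ is at least $\frac38c_{i0}\tau(b-\tau)\ge\frac3{16}\delta c_{i0}$. This proves property (2).
\end{proof}

\section{Proofs of the Propagator Bounds}\label{app-bounds}

For a $2d\times2d$ matrix $P$ with row deficits $\kappa_i$ and column deficits $\kappa_i'$, expanding the square gives
\begin{equation}\label{eq-D}
2\cD_P(f)=\sum_{i,j=1}^{2d}P_{ij}(f_i-f_j)^2+\sum_{i=1}^{2d}(\kappa_i+\kappa_i')f_i^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop-l2}]
By \eqref{eq-D} and Definition~\ref{def-P}, $32\,\cD_P(f)/\delta$ is at least
\[
|f^{(1)}-f^{(2)}|_2^2+\sum_{i\neq j}c_{ij}\big(f_i^{(2)}-f_j^{(1)}\big)^2+\sum_{i}c_{i0}\big((f_i^{(1)})^2+(f_i^{(2)})^2\big),
\]
with $i,j\in\{1,\dots,d\}$. By the triangle inequality and $\sum_jc_{ij}\le1$, this is at least $c\,\hE(f)$. Next, \eqref{eq-form1} gives $|\cD_P(f)-\cD_{\tilde P}(f)|\le C\delta\hE(f)\le C\cD_{\tilde P}(f)$.

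The matrix $P-\frac14I$ is nonnegative, with row and column sums at most $\frac34$. Hence $|Pf-\frac14f|_2\le\frac34|f|_2$, and the same holds for $P^\top$. Squaring gives the last inequality in \eqref{eq-energy}.

For \eqref{eq-decay}, let $t_j=|(P_1\cdots P_j)^\top\theta|_2^2$. These vectors have $\ell^1$ norm at most one. So \eqref{eq-energy} and the Nash inequality give $t_{j+1}\le t_j-c\delta t_j^{1+2/\nu}$. By convexity, $t_{j+1}^{-2/\nu}\ge t_j^{-2/\nu}+c\delta$. Since $t_0^{-2/\nu}=r$, the claim follows.
\end{proof}

The next lemma replaces all geometric information about the graph. It rests on the fact that a distribution on $2d$ points has entropy at most $\log(2d)$.

\begin{lemma}\label{lem-entropy}
Let $g_n$ be a standard basis vector. For $0\le k<n$, let $P_k\in\cP$, $g_k=P_k^\top g_{k+1}$ and $\psi_k=\sqrt{g_{k+1}}$. Then $\sum_{k<n}\cD_{P_k}(\psi_k)\le C\log(2dn)$.
\end{lemma}

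\begin{proof}
Consider one step $g'=P^\top g$, with $\psi=\sqrt g$. For a nonnegative random variable $G$, the inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ gives
\[
\bE[G\log G]-\bE G\log\bE G\ge\bE G-(\bE\sqrt G)^2 .
\]
For each column $j$, let $G$ equal $g_i$ with probability $P_{ij}$, and $0$ with the remaining probability. Sum over $j$ and use \eqref{eq-energy}. With $\mathrm{Ent}(g)=-\sum_ig_i\log g_i$, this yields
\[
\mathrm{Ent}(g')-\mathrm{Ent}(g)-\sum_i\kappa_ig_i\log g_i\ \ge\ |g'|_1-|P^\top\psi|_2^2\ \ge\ \tfrac12\cD_P(\psi)-\sum_i\kappa_ig_i .
\]
Here we used $\sum_i\kappa_ig_i=|g|_1-|g'|_1$. For $t\ge0$ we have $t\log(e/t)\le t\log(2dn)+1/(2dn)$. Therefore
\[
\tfrac12\cD_P(\psi)\le\mathrm{Ent}(g')-\mathrm{Ent}(g)+(|g|_1-|g'|_1)\log(2dn)+1/n .
\]
Sum over the $n$ steps, using $\mathrm{Ent}(g_n)=0$ and $\mathrm{Ent}(g_0)\le1+\log(2d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-smooth}]
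Fix a basis vector $g_T$ and define $g_k$ as in Lemma~\ref{lem-entropy}, with $n=T$. By that lemma and \eqref{eq-energy}, there is $1\le k\le T$ such that $\psi=\sqrt{g_k}$ satisfies $\hE(\psi)\le C\log(2dT)/(T\delta)$.

The matrix $\sfK_r$ is symmetric, and its entries and deficits $\kappa_i$ are nonnegative. By Cauchy--Schwarz, \eqref{eq-D} and $|\psi|_2\le1$,
\[
|g_k-\sfK_rg_k|_1\le\sum_{i,j}(\sfK_r)_{ij}|\psi_i^2-\psi_j^2|+\sum_i\kappa_i\psi_i^2\le4\,\cD_{\sfK_r}(\psi)^{1/2}\le4\big(r\hE(\psi)\big)^{1/2}.
\]
The last step uses $I-\sfK_r\preceq r\widehat\cL$. The proposition now follows from
\[
\langle g_T,u_T\rangle=\langle g_k,\sfK_ru_k\rangle+\langle g_k-\sfK_rg_k,u_k\rangle+\sum_{k\le j<T}\langle g_{j+1},e_j\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-stab}]
Fix a basis vector $g_n$, and define $g_k$ and $\psi_k$ as in Lemma~\ref{lem-entropy}. Put
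\[
I_1=\sum_{k<n}\cD_{\tilde P_k}(\psi_k),\qquad I_2=\sum_{k<n}\cD_{\tilde P_k}(\psi_kf_k).
\]
By Lemma~\ref{lem-entropy} and \eqref{eq-energy}, $I_1\le C\log(2dn)$. By \eqref{eq-form2}, \eqref{eq-energy} and Cauchy--Schwarz,
\[
|\langle g_n,w_n\rangle|=\Big|\sum_{k<n}\langle\psi_k^2,E_kf_k\rangle\Big|\le C\sqrt{I_1(I_1+I_2)} .
\]
It therefore suffices to show that $I_2\le C(1+I_1)$.

Let $v_k=\tilde P_k(f_k^2)-(\tilde P_kf_k)^2$. Its entry $i$ is the variance of $f_k$ under row $i$ of $\tilde P_k$, with the deficit placed on the value $0$. The diagonal entries of $\tilde P_k$ are at least $\frac14$, so
\[
(v_k)_i\ge\tfrac14\sum_j(\tilde P_k)_{ij}\big((f_k)_i-(f_k)_j\big)^2 .
\]
Together with \eqref{eq-leibniz}, \eqref{eq-D} and $|f_k|_\infty\le1$, this gives
\begin{equation}\label{eq-I2}
I_2\le4\sum_{k<n}\langle g_{k+1},v_k\rangle+2I_1 .
\end{equation}
On the other hand, \eqref{eq-caloric} implies $v_k\le\tilde P_k(f_k^2)-f_{k+1}^2+2(\one-\tilde P_k\one)$. Pair this with $g_{k+1}$, and note that $\langle\psi_k^2,\one-\tilde P_k\one\rangle\le2\cD_{\tilde P_k}(\psi_k)$ by \eqref{eq-D}. We obtain
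\[
\langle g_{k+1},v_k\rangle\le\langle g_k,f_k^2\rangle-\langle g_{k+1},f_{k+1}^2\rangle+\langle\psi_k^2,(\tilde P_k-P_k)(f_k^2)\rangle+4\cD_{\tilde P_k}(\psi_k).
\]
The first two terms telescope to at most $1$. Since $\|\tilde P_k-P_k\|_*\le2C_0\delta$, the third terms sum to at most $C\sqrt{I_1(I_1+I_2)}$ by \eqref{eq-form2}. Now \eqref{eq-I2} gives $I_2\le C(1+I_1+\sqrt{I_1I_2})$, and hence $I_2\le C(1+I_1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-stab}]
Apply Proposition~\ref{prop-stab} with the matrices in reverse order, with $E_j=(P_j-\tilde P_j)/\mu$, and with $f$ evolved exactly by the $\tilde P_j$. This gives $|P_1\cdots P_j-\tilde P_1\cdots\tilde P_j|_\infty\le C\mu\log(2dk)$ for $j\le k$. Put
\[
\tilde v_j=(\tilde P_1\cdots\tilde P_j)^\top\theta,\qquad w_j=(P_1\cdots P_j)^\top\theta-\tilde v_j .
\]
Then $|w_j|_1\le C\mu\log(2dk)$. Let $|f|_2=1$ and $f_l=P_{l+1}\cdots P_kf$. For $0\le j<k$,
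\[
\langle f,w_k\rangle=\langle f_j,w_j\rangle+\sum_{l=j+1}^k\langle\tilde v_{l-1},(P_l-\tilde P_l)f_l\rangle .
\]
Telescoping \eqref{eq-energy} gives $\delta\sum_l\hE(f_l)\le C$ and $\delta\sum_l\hE(\tilde v_{l-1})\le C|\tilde v_j|_2^2$. By \eqref{eq-form1}, the sum above is at most $C\mu|\tilde v_j|_2$. Using \eqref{eq-decay} for both terms,
\[
|w_k|_2\le C\big((k-j)\delta\big)^{-\nu/4}|w_j|_1+C\mu\,(r+j\delta)^{-\nu/4}.
\]
If $k\delta\le r$, take $j=0$, for which $w_j=0$. Otherwise $k\geq4$, and we take $j=\lfloor k/2\rfloor$.
\end{proof}

\section{Discretization Error Analysis}\label{app-local}

Write $\sfT_0$ and $\sfT_h$ for the operators associated with $\omega_0$ and $\omega_h$.

\begin{lemma}\label{lem-quad}
In a finite-dimensional normed space, let $y=\chi-\sfT_h(F_\cdot(y_\cdot))$ and $\tilde y=\chi-\sfT_0\varphi$. Suppose that each $F_s$ is $C$-Lipschitz and that $\varphi$ is $C^2$ on $[0,\tau]$. Put
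\[
\varrho=\frac1\tau\int\|F_s(\tilde y_s)-\varphi_s\|\,\omega_h(\rd s)+\frac\zeta\tau\int_0^\tau\big(\|\varphi_s\|+\|\dot\varphi_s\|+\|\ddot\varphi_s\|\big)\,\rd s .
\]
Then $\|y_t-\tilde y_t\|\le C\varrho$ at the atoms of $\omega_h$, and $\|y_t-\tilde y_t\|\le C\delta\varrho$ for $t\in\{\tau,b-\tau\}$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq-three}
\tilde y-y=\sfT_h\big(F(y)-F(\tilde y)\big)+\sfT_h\big(F(\tilde y)-\varphi\big)+(\sfT_h-\sfT_0)\varphi .
\end{equation}
The second term has norm at most $\delta\varrho$. The trapezoidal and midpoint rules integrate a function $\phi$ with error at most $\frac{h^2}8\int\|\ddot\phi\|$. Apply this to $\phi_s=(t-s)\varphi_s$ on $[0,\min(t,\tau)]$. Since $h^2\tau=\delta\zeta$, the third term is at most $\delta\varrho$ for $t\ge\tau$, and also at every trapezoidal node. At the midpoint node, it is at most $\frac h2\int_0^{h}\|\varphi_s\|\,\rd s\le\varrho$.

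At an atom $t$, the first term in \eqref{eq-three} involves only earlier atoms. The discrete Gr\"onwall inequality therefore gives the first claim. That claim bounds the first term by $C\delta\varrho$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-local}]
Write $Z=Z(y)$. The map $\nabla V$ is $2\Lambda$-Lipschitz in $\ell^\infty$, and $|\nabla V(0)|_\infty\le R$. So $\tilde q_s(y)$ and its first two time derivatives are bounded by $C\sqrt Z$ in $\ell^\infty$ on $[0,\tau]$. Put $H_s=\nabla^2V(q_s(x))$ and $\tilde H_s=\nabla^2V(\tilde q_s(y))$. The bounds on $U''$, $U'''$ and $U''''$ give
\begin{equation}\label{eq-Hder}
\|\partial_s^j\tilde H_s\|_*\le CZ^{j/2}\quad(j=0,1,2),\qquad\|H_s-\tilde H_s\|_*\le C|q_s(x)-\tilde q_s(y)|_\infty .
\end{equation}

(a) Apply Lemma~\ref{lem-quad} in $\ell^\infty$ to $q_\cdot(y)$ and $\tilde q_\cdot(y)$, with $F_s=\nabla V$ and $\varphi_s=\nabla V(\tilde q_s)$. Here $\varrho\le C\zeta Z$. This gives the first bound, and $|q_s(y)-\tilde q_s(y)|_\infty\le C\zeta Z$ at the atoms. We showed in Appendix~\ref{app-walk} that $[Q_s^1\ Q_s^2]$ is nonnegative with row sums at most one. Hence $|q_s(x)-q_s(y)|_\infty\le|x-y|_\infty$, and the second bound follows.

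(b) Let $Q^l$ and $\tilde Q^l$ solve \eqref{eq-Q} along the two paths. Apply the lemma in the norm $\|\cdot\|_*$ to $Q^l-\chi_lI$ and $\tilde Q^l-\chi_lI$, with $F_s(W)=H_s(\chi_l(s)I+W)$ and $\varphi_s=\tilde H_s\tilde Q_s^l$. The function $\tilde Q^l-\chi_lI$ and its first two derivatives have norm at most $C$. By \eqref{eq-Hder} and (a), $\varrho\le C\mu$.

(c) Work with $V^\lambda$. We have $\partial_\lambda\nabla V^\lambda(q)=J(q)\one$, where $J(q)=\mathrm{diag}\big(c_{i0}(U_i'(q_i)-q_i)\big)$ is a multiple of an element of $\cH$. Thus $\partial_\lambda q_t(x)=W_t\one$ and $\partial_\lambda\tilde q_t(y)=\tilde W_t\one$, where
\[
W=-\sfT_h\big(HW+J(q_\cdot)\big),\qquad\tilde W=-\sfT_0\big(\tilde H\tilde W+J(\tilde q_\cdot)\big).
\]
The map $J$ is $C$-Lipschitz from $\ell^\infty$ to $\|\cdot\|_*$. Also $\|J(\tilde q_s)\|_*\le C\sqrt Z$, and the first two time derivatives of $J(\tilde q_s)$ have norm at most $CZ$. It follows that $\tilde W$ and its first two derivatives have norm at most $C\sqrt Z$. The lemma applies with $\varrho\le C\mu\sqrt Z$. Take $E$ block diagonal, with blocks $W_t-\tilde W_t$ at $t=\tau$ and $t=b-\tau$.

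(d) By \eqref{eq-positive}, the solution of $w=\sfT_0(v-\tilde Hw)$ depends linearly and monotonically on $v$. The choice $v=-J(\tilde q_\cdot)\one$ gives $\partial_\lambda\tilde q$, and the choice $v=\tilde H\one$ gives $\one-(\tilde Q^1+\tilde Q^2)\one$. Finally, $|J(\tilde q_s)\one|\le C\sqrt Z\,\tilde H_s\one$, because $(\tilde H_s\one)_i\ge c_{i0}$.
\end{proof}

\section{Sampling Bias Bounds}\label{app-bias}

We often use $\|\max_{i\le I}|G_i|\|_L\le I^{1/L}\max_i\|G_i\|_L$. Since $2d\le e^L$ and $n\le e^L$, a maximum over all coordinates and over $n+1$ times costs only a universal factor.

\begin{proof}[Proof of Proposition~\ref{prop-conc}]
As $V$ is even, $X_k'$ and $Y_k$ are odd functions of the noise, and so they are centered. We may assume $|\theta|_1=1$. Put $r=|\theta|_2^{-4/\nu}\ge1$, so that $N(\theta)=r^{-a}$. Let $P_k=D\Psi(X_k')$ and $\tilde P_k=D\Phi(Y_k)$. For $i\ge0$, define
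\[
v_i=(P_{k-1}\cdots P_{k-i})^\top\theta,\qquad\tilde v_i=(\tilde P_{k-1}\cdots\tilde P_{k-i})^\top\theta,
\]
with the convention that $v_i=0$ for $i\ge k$. The gradients of $\langle\theta,X_k'\rangle$ and $\langle\theta,Y_k\rangle$ with respect to $\xi_{k-1-i}$ are $\sigma v_i^{(2)}$ and $\sigma\tilde v_i^{(2)}$. Because $\nu>2$,
\begin{equation}\label{eq-tail}
\sigma^2\sum_{i\ge j}(r+i\delta)^{-\nu/2}\le C(r+j\delta)^{-2a},\qquad j\ge0 .
\end{equation}
By \eqref{eq-decay} and \eqref{eq-tail}, every coordinate of $X_k'$ and of $Y_k$ has gradient of norm at most $C$. The momentum of $Y_k$ is standard Gaussian. So \eqref{eq-pisier}, with $s=2L$, gives the first two claims.

Let $\mu$ be the maximum of $|u_l|_\infty+\zeta Z(Y_l)$ over $k-j\le l<k$. Then $\|\mu\|_L\le C(M(k-j)+\zeta L)$. By Proposition~\ref{prop-local}(b) and Corollary~\ref{cor-stab},
\[
|v_i-\tilde v_i|_2\le CL\mu\,(r+i\delta)^{-\nu/4}\qquad\text{for } i<j .
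\]
For $i\ge j$ we bound $v_i$ and $\tilde v_i$ separately by \eqref{eq-decay}. With \eqref{eq-tail}, this gives
\[
|\nabla_\xi\langle\theta,u_k\rangle|_2\le CL\mu\,r^{-a}+C(j\delta)^{-a}.
\]
Now \eqref{eq-pisier} yields \eqref{eq-conc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-even}]
\textbf{The recursion.}
We have $u_{k+1}=P_ku_k+e_k$ for some $P_k\in\cP$, where $e_k=\Psi(Y_k)-\Phi(Y_k)$. By Propositions~\ref{prop-local}(a) and~\ref{prop-conc}, $\||e_k|_\infty\|_L\le C\delta\zeta L$. Let $r\ge1$. Each row $\theta$ of $\sfK_r$ has $|\theta|_1\le1$. The proof of \eqref{eq-decay}, run in continuous time, gives $|\theta|_2\le Cr^{-\nu/4}$. Thus $N(\theta)\le Cr^{-a}$.

Let $1\le T\le n$ and $k\ge4T$, and put $j=\min(n,\lfloor k/4\rfloor)$. For each $k'\ge k$, apply Proposition~\ref{prop-smooth} on the time interval $[k'-T,k']$, and bound the entries of $\sfK_ru$ by \eqref{eq-conc}. Since $k'-T-j\ge k/2$, we obtain
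\begin{equation}\label{eq-rec}
\begin{aligned}
M(k)\le{}&C\Big[L^{3/2}r^{-a}+\Big(\frac{rL}{T\delta}\Big)^{1/2}\Big]M(k/2)+C\zeta L\big(L^{3/2}r^{-a}+T\delta\big)\\
&+C\sqrt L\,\big((k\delta)^{-a}+(n\delta)^{-a}\big).
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Choice of parameters.}
Take $r=C_1L^{6/(\nu-2)}$ and $T=\lceil C_2rL/\delta\rceil$. Choose $C_1,C_2\ge1$ so that the coefficient of $M(k/2)$ is at most $2^{-a-1}$. This choice does not depend on $L$. Then take $L=C_3\log(2d/h)$. Since $\delta\ge h^2$, a large enough $C_3$ ensures that
\begin{equation}\label{eq-n}
T\le n,\qquad(n\delta)^{-a}\le\frac{h^2}{\sqrt{2d}},\qquad|P_1\cdots P_n|_\infty\le\frac12\quad\text{for all }P_1,\dots,P_n\in\cP .
\end{equation}
For the last condition, note that $|P_1\cdots P_n|_\infty\le C\sqrt{2d}\,(n\delta)^{-\nu/4}$ by \eqref{eq-decay}.

Since $T\delta\ge1$, \eqref{eq-rec} now gives, for real $t\ge4T$,
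\[
M(t)\le2^{-a-1}M(t/2)+C\zeta rL^2+C\sqrt L\,(T/t)^a .
\]
For $t<4T$ we have $M(t)\le C\sqrt L$. Induction over dyadic ranges of $t$ gives $M(t)\le C\zeta rL^2+C\sqrt L(T/t)^a$ for all $t>0$. That is,
\begin{equation}\label{eq-M}
M(k)\le C\zeta L^{e_\nu-3/2}+CL^{2+a}(k\delta)^{-a}.
\end{equation}

\smallskip\noindent\textbf{Conclusion.}
After $k$ iterations from the origin, the algorithm reports $q_{s_0}(X'_{k'})$, where $k'=k+1$ for HMC and $k'=k$ for UL. We couple it with $\tilde q_{s_0}(Y_{k'})\sim\pi$. Part (a) follows from \eqref{eq-M} and Proposition~\ref{prop-local}(a).

Next, $X_k'-X_k\to0$ in all moments. Letting $k\to\infty$ in \eqref{eq-M} gives
\begin{equation}\label{eq-stat}
\big\||X_0-Y_0|_\infty\big\|_L\le C\zeta L^{e_\nu-3/2}.
\end{equation}
Do the same in \eqref{eq-conc} with $j=n$. By \eqref{eq-n} and $|\theta|_1/\sqrt{2d}\le|\theta|_2\le N(\theta)$, we get $\|\langle\theta,X_0-Y_0\rangle\|_2\le C\zeta L^{e_\nu}N(\theta)$ for all $\theta\in\bR^{2d}$. The map $q_{s_0}$ is the fixed convex combination $\chi_1(s_0)q+\chi_2(s_0)z$. Moreover,
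\[
q_{s_0}(Y_0)-\tilde q_{s_0}(Y_0)=\int_0^{s_0}(s_0-s)\nabla V(\tilde q_s(Y_0))\,\rd s,
\]
and $\bE_\pi\langle\theta,\nabla V\rangle^2=\bE_\pi\langle\theta,\nabla^2V\,\theta\rangle\le\beta|\theta|_2^2$ for $\theta\in\bR^d$. So this difference contributes at most $Ch^2N(\theta)$, and part (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Uniqueness was shown after Proposition~\ref{prop-l2}. Keep $L$ and $n$ from the previous proof.

\smallskip\noindent\textbf{The exact chains.}
Let $0\le\lambda<\lambda'\le1$ and $\phi_k=Y_k^{\lambda'}-Y_k^\lambda$. Let $Z_*$ be the maximum of $Z(Y_k^\lambda)$ and $Z(Y_k^{\lambda'})$ over $0\le k\le n$. Integrate the derivative of $(\lambda,y)\mapsto\Phi^\lambda(y)$ along the segment from $(\lambda,Y_k^\lambda)$ to $(\lambda',Y_k^{\lambda'})$. Let $\tilde P_k\in\cP$ be the average of the propagators along this segment. By Proposition~\ref{prop-local}(d) and the convexity of $Z$,
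\begin{equation}\label{eq-phi}
|\phi_{k+1}-\tilde P_k\phi_k|\le C(\lambda'-\lambda)\sqrt{Z_*}\,(\one-\tilde P_k\one),\qquad0\le k<n .
\end{equation}
The sum $\sum_k\tilde P_{n-1}\cdots\tilde P_{k+1}(\one-\tilde P_k\one)$ telescopes and is at most $\one$. With \eqref{eq-n}, this gives $|\phi_n|_\infty\le\frac12|\phi_0|_\infty+C(\lambda'-\lambda)\sqrt{Z_*}$.

Let $\mathfrak m(\lambda)=\||q|_\infty\|_{2L}$, where $q$ is the position of $Y_0^\lambda$. Since $\phi$ is stationary and the momenta are standard Gaussian,
\[
\mathfrak m(\lambda')\le\mathfrak m(\lambda)+C(\lambda'-\lambda)\big(\sqrt L+\mathfrak m(\lambda)+\mathfrak m(\lambda')\big).
\]
By Proposition~\ref{prop-conc}, $\mathfrak m(0)\le C\sqrt L$. A bounded number of small increments of $\lambda$ gives $\mathfrak m(1)\le C\sqrt L$.

From now on take $(\lambda,\lambda')=(0,1)$. We have shown that $\|Z_*\|_L\le CL$. Also $|\phi_k|_\infty\le C\sqrt{Z_*}$ for $0\le k\le n$. By \eqref{eq-phi}, the sequence $\phi_k/(C\sqrt{Z_*})$ satisfies \eqref{eq-caloric} if $C$ is large enough.

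\smallskip\noindent\textbf{The second difference.}
Put $u_k^0=X_k^0-Y_k^0$ and $w_k=X_k^1-Y_k^1-u_k^0$. Define
\[
\Theta_k(\lambda)=\Psi^\lambda(Y_k^0+\lambda\phi_k+u_k^0)-\Phi^\lambda(Y_k^0+\lambda\phi_k).
\]
The noise cancels in $w_{k+1}$, and
\[
w_{k+1}=\big[\Psi^1(X_k^1)-\Psi^1(Y_k^1+u_k^0)\big]+\Theta_k(1)-\Theta_k(0).
\]
The bracket equals $P_kw_k$ for some $P_k\in\cP$. Let $\mu=\max_{0\le k<n}|u_k^0|_\infty+\zeta Z_*$. By Proposition~\ref{prop-local}(b) and (c),
\[
\int_0^1\Theta_k'(\lambda)\,\rd\lambda=E_k\phi_k+E_k'\one,\qquad\|E_k\|_*\le C\delta\mu,\qquad\|E_k'\|_*\le C\delta\mu\sqrt{Z_*}.
\]
Apply Proposition~\ref{prop-stab} to each of these two forcing terms, and \eqref{eq-n} to the initial condition. This gives
\[
|w_n|_\infty\le\tfrac12|w_0|_\infty+CL\mu\sqrt{Z_*}.
\]
By \eqref{eq-stat} for $V^0$, $\|\mu\|_L\le C\zeta L^{e_\nu-3/2}$. Since $w$ is stationary and $L\ge4$, Cauchy--Schwarz gives $\||w_0|_\infty\|_2\le C\zeta L^{e_\nu}$. The same bound then holds for $X_0^1-Y_0^1=w_0+u^0_0$. Proposition~\ref{prop-local}(a) transfers it to the pair $q_{s_0}(X^1_0)\sim\pi_h$ and $\tilde q_{s_0}(Y^1_0)\sim\pi$.
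\end{proof}

\section{Proof for Asymmetric Springs}\label{app-counter}

\begin{proof}[Proof of Proposition~\ref{prop-counter}]
Let the cube be $\{1,\dots,l\}^3$, so $d=l^3$. Orient each edge $e$ of positive weight, including the edges to the ground, and let $\nabla_eq$ be the difference along it. Let $\varphi$ be the lowest eigenvector of $\cL$, namely the product of three half-period sine functions of unit amplitude that vanish at $0$ and $l+1$. Its eigenvalue is $\lambda_1\asymp l^{-2}$, and
\[
|\varphi|_1\le d,\qquad\cE(\varphi)\le Cd/l^2,\qquad\sum_ec_e|\nabla_e\varphi|\ge cd/l .
\]
For $0\le\epsilon\le1$, define
\[
V_\epsilon(q)=\sum_ec_e\big[(\nabla_eq)^2+\epsilon\,\mathrm{sign}(\nabla_e\varphi)\sin(\nabla_eq)\big],\qquad G(q)=\sum_ec_e|\nabla_e\varphi|\cos(\nabla_eq).
\]
Let $\pi^\epsilon\propto\exp(-V_\epsilon)$. HMC with $m=1$ is the recursion $q\mapsto q-\frac{h^2}2\nabla V_\epsilon(q)+h\xi$, whose drift is a strict contraction. Call its invariant law $\pi_h^\epsilon$. Under both $\pi^\epsilon$ and $\pi^\epsilon_h$, the gradient $\nabla V_\epsilon$ has mean zero. Pairing it with $\varphi$ gives, under both laws,
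\begin{equation}\label{eq-balance}
2\lambda_1\,\bE\langle\varphi,q\rangle=-\epsilon\,\bE G .
\end{equation}

For $\epsilon=0$ both laws are centered Gaussians. With $A=2\cL$, their covariances are $A^{-1}$ and $A^{-1}(I-h^2A/4)^{-1}\succeq A^{-1}+h^2I/4$. Each $\nabla_eq$ has variance at most $1/(2c_e)\le3$ under $\pi^0$. Hence
\[
\pi^0(G)-\pi_h^0(G)\ge e^{-3/2}(1-e^{-h^2/8})\sum_ec_e|\nabla_e\varphi|\ge ch^2d/l .
\]

Now run the stationary chains for $V_\epsilon$ and $V_0$ with the same noise. Their difference evolves by $w\mapsto w-\frac{h^2}2(Aw+\epsilon v)$. Here $v$ is a random vector with $|v|_2^2\le d$ and $|\langle v,w\rangle|\le\sqrt{d\,\cE(w)}$. Stationarity of $\bE|w|_2^2$ and $A\preceq4I$ give
\[
\bE\langle w,Aw+\epsilon v\rangle=\tfrac{h^2}4\,\bE|Aw+\epsilon v|_2^2\le2h^2\,\bE\langle w,Aw\rangle+\tfrac{h^2}2\epsilon^2d .
\]
So $\bE\,\cE(w)\le C\epsilon^2d$. By Cauchy--Schwarz,
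\[
|\pi_h^\epsilon(G)-\pi_h^0(G)|\le\cE(\varphi)^{1/2}\big(\bE\,\cE(w)\big)^{1/2}\le C\epsilon d/l .
\]
The same computation for the overdamped Langevin diffusions, where $\bE\langle w,Aw+\epsilon v\rangle=0$, gives $|\pi^\epsilon(G)-\pi^0(G)|\le C\epsilon d/l$.

Take $\epsilon=c'h^2$ with $c'$ small, so that $\pi^\epsilon(G)-\pi_h^\epsilon(G)\ge ch^2d/l$. By \eqref{eq-balance}, the means of $\langle\varphi,q\rangle$ under the two laws differ by at least $ch^4dl$. Since $|\varphi|_1\le d$, the means of some coordinate differ by at least $ch^4l$.
\end{proof}

\section{Proof under Weak Anharmonicity}\label{app-weak}

\begin{proof}[Proof of Theorem~\ref{thm-weak}]
We use the chains \eqref{eq-chains} and let $A$ act on both components of a state. Put $|x|_A=|A^{1/2}x|_2$. In place of $\|\cdot\|_*$ we use $\|E\|_A=|A^{-1/2}EA^{-1/2}|_2$. Because $A\preceq I$, this norm is submultiplicative and $|Ex|_A\le\|E\|_A|x|_A$. Since $|BA^{-1/2}|_2\le1$, we have $\|\nabla^2V-A\|_A\le\varepsilon$. For a linear map $J$ from noise sequences to states or positions, put $|J|_A=|A^{1/2}J|_2$.

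\smallskip\noindent\textbf{The harmonic part.}
For either $\omega_0$ or $\omega_h$, let $P_\circ$ be the propagator for $F=0$. On an eigenvector of $A$ with eigenvalue $\lambda$, it is the $2\times2$ propagator of Section~\ref{sec-walk} for $d=1$, $c_{10}=\lambda$ and $\Lambda=1$. By \eqref{eq-energy}, that matrix has norm at most $1-c\delta\lambda$. Therefore
\begin{equation}\label{eq-harm}
\begin{gathered}
|P_\circ^jEx|_A\le|AP_\circ^j|_2\,\|E\|_A\,|x|_A,\\
\delta\sum_{j\ge0}|AP_\circ^j|_2\le\delta\sum_{j\ge0}\max_{\alpha\le\lambda\le1}\lambda e^{-c\delta\lambda j}\le CL_0 .
\end{gathered}
\end{equation}
Let $P$ be a propagator for $V$ with the same measure $\omega$. By \eqref{eq-Q} and Gr\"onwall's inequality, $\|P-P_\circ\|_A\le C\delta\varepsilon$. For Euclidean unit vectors $f,g$ this gives
\[
\langle g,Pf\rangle\le1-\tfrac12c\delta\big(|f|_A^2+|g|_A^2\big)+C\delta\varepsilon|f|_A|g|_A .
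\]
So $|P|_2\le1-c\delta\alpha/2$ for small $\varepsilon$. Hence the stationary solutions $X$ and $Y$ exist and are unique. Their Jacobians $J_k$ and $\tilde J_k$ with respect to the whole noise sequence are uniformly bounded. Put $P_k=D\Psi(X_k)$ and $\tilde P_k=D\Phi(Y_k)$.

Let $J_k^\circ$ be the Jacobian of the exact chain for $F=0$. Then $J_k^\circ(J_k^\circ)^\top$ is the covariance of $(q,q+bp)$ under $\mathcal N(0,A^{-1})\otimes\mathcal N(0,I)$, so $|J_k^\circ|_A\le2$. With $P_\circ$ taken for $\omega_0$,
\[
\tilde J_k=J_k^\circ+\sum_{j\ge0}P_\circ^j\,(\tilde P_{k-1-j}-P_\circ)\,\tilde J_{k-1-j}.
\]
Since $\varepsilon L_0$ is small, \eqref{eq-harm} gives $|\tilde J_k|_A\le4$ for all $k$.

\smallskip\noindent\textbf{The difference of the Jacobians.}
For an atom $s$ of $\omega_h$, put $w_{k,s}=q_s(X_k)-\tilde q_s(Y_k)$. With $\tilde q_s=\tilde q_s(Y_k)$, define the stationary sequence
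\[
\mu_k=\frac\varepsilon\tau\int|Bw_{k,s}|_\infty\,\omega_h(\rd s)+\frac\zeta\tau\int_0^\tau\big(1+|B\dot{\tilde q}_s|_\infty^2+|B\nabla V(\tilde q_s)|_\infty\big)\,\rd s .
\]
Let $H_s$ and $\tilde H_s$ be the Hessians along the two paths. Assumption~\ref{ass-weak} gives
\begin{gather*}
\|H_s-\tilde H_s\|_A\le\varepsilon|Bw_{k,s}|_\infty,\qquad\|\partial_s\tilde H_s\|_A\le\varepsilon|B\dot{\tilde q}_s|_\infty,\\
\|\partial_s^2\tilde H_s\|_A\le\varepsilon\big(|B\dot{\tilde q}_s|_\infty^2+|B\nabla V(\tilde q_s)|_\infty\big).
\end{gather*}
Apply Lemma~\ref{lem-quad} as in the proof of Proposition~\ref{prop-local}(b). It gives $\|P_k-\tilde P_k\|_A\le C\delta\mu_k$, and $\|Q_s^l-\tilde Q_s^l\|_A\le C\mu_k$ at the atoms. With $P_\circ$ now taken for $\omega_h$, the difference $\Delta_k=J_k-\tilde J_k$ satisfies
\[
\Delta_{k+1}=P_\circ\Delta_k+(P_k-P_\circ)\Delta_k+(P_k-\tilde P_k)\tilde J_k .
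\]
Let $\mathfrak m=\|\mu_0\|_{2L_0}$, which is finite. By \eqref{eq-harm}, Minkowski's inequality and stationarity,
\[
\big\||\Delta_0|_A\big\|_{2L_0}\le CL_0\big(\varepsilon\big\||\Delta_0|_A\big\|_{2L_0}+\mathfrak m\big).
\]
Hence $\||\Delta_0|_A\|_{2L_0}\le CL_0\mathfrak m$.

\smallskip\noindent\textbf{Closing the inequality.}
If an orthogonal map preserves $V$, then applying it to the noise applies it to both chains. So it fixes $\bE w_{0,s}$, and the symmetry assumption gives $\bE w_{0,s}=0$. With $Q_s=[Q^1_s\ Q^2_s]$, the Jacobian of $w_{0,s}$ is $Q_s\Delta_0+(Q_s-\tilde Q_s)\tilde J_0$. Its norm $|\cdot|_A$ is at most $C(|\Delta_0|_A+\mu_0)$. By \eqref{eq-pisier},
\begin{equation}\label{eq-dir}
\|\langle\theta,w_{0,s}\rangle\|_t\le C\sqrt t\,L_0\,\mathfrak m\,|A^{-1/2}\theta|_2,\qquad2\le t\le2L_0 .
\end{equation}
Each row $\theta$ of $B$ has $|\theta|_2\le|A^{-1/2}\theta|_2\le1$. So the first term of $\mu_0$ contributes at most $C\varepsilon L_0^{3/2}\mathfrak m$ to $\mathfrak m$.

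In the second term, $\dot{\tilde q}_s\sim\mathcal N(0,I)$ and $\tilde q_s\sim\pi$. The inequality $V(q-\theta)\le V(q)-\langle\theta,\nabla V(q)\rangle+|\theta|_2^2$ gives $\bE_\pi e^{\langle\theta,\nabla V\rangle}\le e^{|\theta|_2^2}$ for all $\theta$. Thus the entries of $B\dot{\tilde q}_s$ and $B\nabla V(\tilde q_s)$ are sub-Gaussian, and the second term contributes at most $C\zeta L_0$. We conclude that
\[
\mathfrak m\le C\varepsilon L_0^{3/2}\,\mathfrak m+C\zeta L_0 .
\]
If $\varepsilon\le cL_0^{-3/2}$ with $c$ small, then $\mathfrak m\le C\zeta L_0$. Take $q=q_{s_0}(X_0)$ and $\tilde q=\tilde q_{s_0}(Y_0)$. The first bound of the theorem is \eqref{eq-dir} with $t=2$. The second follows from \eqref{eq-dir} with $t=2L_0$, applied to the coordinate vectors.
\end{proof}

\end{document}
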